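# The Value of History in Adversarial Reinforcement Learning Is a Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

Take an episodic Markov decision process (MDP) of horizon $K$ in which an adversary selects one of $M$ transition kernels for each episode. History-dependent policies can then be strictly better than Markov ones. Between the two classes lie the policies that summarize the history in $W$ memory states. This leads to a question: *How is the benefit of history recovered as the memory grows?* We answer it for every communicating MDP whose kernels differ by order $K^{-1/2}$, the scale at which one episode partly reveals the kernel. With $W=K^\alpha$, the optimal loss converges to a **step function** of $\alpha$ that can jump only at multiples of $1/2$. For $j/2<\alpha<(j+1)/2$, the limit is the value of a Gaussian control problem in which the agent has unlimited memory but can monitor only $j$ statistics at a time. We give a policy that attains this value and prove a matching lower bound. We also construct an instance with all $M-1$ possible jumps. The minimax regret per episode of memory-limited learners is likewise a staircase.

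## 1 Introduction

In episodic reinforcement learning (RL) with a fixed transition kernel, some optimal policy is Markov. Wang, Ji, Shi and Zou (2026) showed that this fails when an adversary chooses the kernel in each episode, because the early part of a trajectory carries information about that choice. They therefore measure regret against all history-dependent policies, and their algorithm conditions on the entire history. Their counterexample has two kernels and is solved by remembering one bit.

An agent may be able to keep more than one bit but much less than the whole history. Comparing the two extreme policy classes does not tell us how well it can do. We ask:

> *How does the best achievable loss depend on the amount of history that a policy can keep?*

One might expect a gradual improvement, with more memory buying more precise statistics. We show that memory is useful only in whole units of $\frac12\log_2K$ bits. Each unit lets the policy follow one more statistic of the trajectory, and a fraction of a unit is asymptotically worthless. For example, there is an instance with three kernels in which $K^{0.51}$ memory states recover about half of the benefit of history. In the same instance, $K^{0.99}$ states do no better in the limit, and $K^{1.01}$ states recover all of it.

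### 1.1 Challenges

A memory need not consist of separate counters. It can change coordinates adaptively, or represent a fractal set of beliefs whose dimension lies strictly between two integers. The lower bound must show that none of this helps.

Bounds on the entropy of the memory cannot show this. A policy that follows $j+1$ statistics with probability $p$, and $j$ otherwise, interpolates both the entropy and the loss. The flat steps exist only because the number of states is limited in every episode.

Finally, forgetting acts on the distribution of beliefs as a *negative* diffusion, which can be arbitrarily strong locally. Standard regularity estimates for diffusions therefore do not apply directly.

### 1.2 Contributions

1. *Characterization of the memory–loss curve.* For every instance in our model and every $\alpha>0$ with $2\alpha\notin\mathbb Z$, we identify the limiting optimal loss with $K^\alpha$ states. It depends on $\alpha$ only through $\lfloor2\alpha\rfloor$ (Theorem 5.1). The same holds for minimax regret (Corollary 5.2).

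2. *A rank lemma.* We prove that a memory with at most $K^\alpha$ states, where $\alpha<(j+1)/2$, locally gains information in at most $j$ directions (Lemma B.3). This covers randomized, time-varying policies that control their own observations.

3. *The number of steps.* There can be $M-1$ jumps, of nearly equal height (Theorem 5.3). Control can remove jumps: Bernoulli bandits have at most one, for any number of arms and any finite prior (Proposition 5.4).

### 1.3 Related Works

***Upper Bound Analysis.*** Wang et al. (2026) give a regret bound of $\widetilde O(\sqrt{(|\mathcal S||\mathcal A|)^KT})$ against history-dependent policies over $T$ episodes. Schlisselberg, Lancewicki and Mansour (2026) treat both history-dependent and Markov comparators when only some stages are adversarial. Neither determines the value of an intermediate amount of memory, and our proofs use neither result.

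A fixed mixture of kernels is a latent MDP (Kwon et al., 2021). The $K^{-1/2}$ scaling is the usual one for diffusion limits of sequential experiments (Kuang and Wager, 2024). Allocating attention among Brownian sources is an established model in economics (Liang, Mu and Syrgkanis, 2022). There the attention constraint is assumed, whereas here it follows from a memory constraint.

***Lower Bound Analysis.*** Inference with finite memory goes back to Hellman and Cover (1970); see the survey of Berg, Ordentlich and Shayevitz (2023). Yamin et al. (2026) show that near-optimal agents must remember a hidden domain when domains require different actions. Kutay, Eryilmaz and Shroff (2026) study the limits of finite-memory control under partial observation.

The closest quantitative results concern the coin problem, which corresponds to two kernels and no control. Braverman, Garg and Woodruff (2020) prove that computing the majority of $K$ random bits with high constant probability needs $\Omega(\log K)$ bits. Braverman, Garg and Zamir (2021) locate the bias $K^{-1/3}$ below which polynomially many states are needed. Braverman et al. (2024) prove a direct-sum bound of $\Omega(d\log K)$ bits for $d$ counters, even with a constant number of passes. These direct-sum bounds leave the constant unspecified and do not determine what is achievable with less memory. Our main novelty is the exact answer in the intermediate regimes, where some statistics can be followed but not all.

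Three ideas in the lower bound come from elsewhere. De Philippis and Rindler (2016) showed that a differential constraint forces the singular part of a measure to be degenerate, and Arroyo-Rabasa et al. (2019) related this to dimension. Our rank lemma is a parabolic, finite-resolution statement of that kind. Counting scales follows the local entropy method of Hochman and Shmerkin (2012). Smoothing a value function to obtain a test function follows Krylov (2000). We prove the versions we need.

## 2 Preliminaries

An **instance** has finite sets $\mathcal S,\mathcal A,\mathcal U$, an initial state, and a base kernel $P$. We assume that $P$ is communicating, meaning that uniformly random actions give an irreducible chain. For each $m\in[M]$, the instance specifies:

- a perturbation $h_m(s,a,s')$ with $\sum_{s'}P(s'|s,a)h_m(s,a,s')=0$;
- a stage cost $c_m(s,a)\in[0,1]$;
- a terminal cost $g_m(u)\in[0,1]$ for $u\in\mathcal U$.

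For $K\ge4\|h\|_\infty^2$, the $m$-th kernel is
$$P_m(s'|s,a)=P(s'|s,a)\bigl(1+h_m(s,a,s')/\sqrt K\bigr).$$
An episode consists of $K$ stages under $P_m$ and one final action $u$. Its loss is $\frac1K\sum_{k<K}c_m(s_k,a_k)+g_m(u)$. Write $V_m(\pi)$ for the expected loss of a policy $\pi$. As in the history space of Wang et al., a policy conditions on states and actions. The learner uses observed losses only between episodes.

A **$W$-state policy** keeps a memory $z_k\in[W]$, starting from $z_0=1$. It draws:

- $a_k$ given $(k,s_k,z_k)$;
- $z_{k+1}$ given $(k,s_k,z_k,a_k,s_{k+1})$;
- $u$ given $(s_K,z_K)$.

Thus $W=1$ gives the Markov policies, and unrestricted $W$, written $W=\infty$, gives the history-dependent ones. For kernel frequencies $w$ in the probability simplex, set
$$V_K(W,w)=\min_{\pi\text{ with }W\text{ states}}\ \sum_mw_mV_m(\pi).$$

In the online problem, an oblivious adversary fixes $m_1,\dots,m_T$. Before each episode, the learner selects a $W$-state policy using everything it has seen so far. Regret is measured against the best history-dependent policy. Let $R_K(W)$ be the limit, as $T\to\infty$, of the minimax expected regret divided by $T$. The proof of Corollary 5.2 shows that this limit exists.

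We regard $h,c,g$ as vectors in $\mathbb R^M$. For a distribution $\rho$ on $\mathcal S\times\mathcal A$, the symbol $\mathbb E_\rho$ averages over $(s,a)\sim\rho$ and $s'\sim P(\cdot|s,a)$. Put
$$c_\rho=\mathbb E_\rho c,\qquad F_\rho=\mathbb E_\rho hh^\top .$$
Let $\mathcal R$ be the polytope of stationary distributions, defined by
$$\sum_a\rho(s',a)=\sum_{s,a}\rho(s,a)P(s'|s,a)\quad\text{for all }s'.\tag{1}$$
Since $P$ is communicating, $\mathcal R$ contains a point with all entries positive. Such points are therefore dense in $\mathcal R$. Each is the unique stationary law of the policy that draws $a$ in proportion to $\rho(s,a)$.

We write $x\circ y$ for the entrywise product, $X:Y=\operatorname{tr}(XY)$, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues.

## 3 Warm-Up: From Memory to Attention

***The Loaded Die.*** Let $\mathcal S=[M]$, with a single stage action and a uniform base kernel. Set
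$$h_m(s,a,s')=\beta\,(M\mathbb 1\{s'=m\}-1),\qquad c_m=0,\qquad g_m(u)=\tfrac12|u-e_m|^2,$$
where $e_m$ is the $m$-th basis vector and $\mathcal U$ is a finite $\beta^2$-net of the simplex. The agent watches $K$ rolls of a die and then forecasts which face is loaded. The terminal cost can be realized by a transition to a good or a bad state, so this example needs only a fixed loss function.

The face counts have $M-1$ degrees of freedom, each fluctuating on the scale $\sqrt K$. With a large multiple of $K^{j/2}$ states, a policy can follow $j$ linear combinations of them. It can also summarize these coarsely from time to time and start following others. The next definition describes the limit of such policies.

***The Attention Problem.*** A **$j$-probe** is a pair $(\rho,f)$. Here $\rho\in\mathcal R$ has positive entries, and $f(s,a,s')\in\mathbb R^i$ for some $0\le i\le j$, with
$$\sum_{s'}P(s'|s,a)f(s,a,s')=0,\qquad\mathbb E_\rho ff^\top=I .$$
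In environment $m$, running the probe for time $\tau$ costs $\tau(c_\rho)_m$ and returns an observation
$$Y\sim N(\tau\theta_m,\tau I),\qquad\theta_m=\mathbb E_\rho[h_mf].$$
Bessel's inequality gives $|\theta_m|\le\|h\|_\infty$. Let $\Theta$ be the matrix with rows $\theta_m^\top$.

A **$j$-plan** is a finite tree, defined recursively. A plan of duration zero is a final action $u$, with cost $g_m(u)$. A plan of duration $\tau+\tau'$ runs a $j$-probe for time $\tau>0$. It then uses a finite Borel partition of the observation space to select a plan of duration $\tau'$.

Each plan has a vector $\ell\in\mathbb R^M$ of expected costs. For $L\in\mathbb R_+^M$, define
$$U_j(\tau,L)=\inf_{j\text{-plans of duration }\tau}\langle L,\ell\rangle,\qquad v_j(w)=U_j(1,w).$$
The tree can be arbitrarily large. A plan is restricted only in the number of statistics that it monitors at once.

## 4 The Rounded-Counter Policy

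**Algorithm 1.** *Input:* a $j$-plan of duration $1$ and a precision $R\ge1$.

1. Start at the root with the integer counter $n=0$.
2. Suppose the current node has probe $(\rho,f)$ and covers the times $[\tau_0,\tau_0+\tau)$. At each stage $\lfloor K\tau_0\rfloor\le k<\lfloor K(\tau_0+\tau)\rfloor$:
   - Draw $a_k$ in proportion to $\rho(s_k,\cdot)$.
   - Round each coordinate of $Rf(s_k,a_k,s_{k+1})$ to an adjacent integer, independently and without bias. Add the result to $n$.
   - If $\|n\|_\infty>R^2\sqrt K$, enter a failure state and act arbitrarily from then on.
3. When the interval ends, move to the child selected by $Y=n/(R\sqrt K)$ and reset $n$ to $0$.
4. At a leaf, take its final action.

The memory holds only the node and the counter. For a fixed plan and precision, it has $O(K^{j/2})$ states. For $j=0$ the plan is a deterministic schedule, and the policy is Markov.

## 5 Theoretical Results: The Memory Staircase

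Throughout, the instance is fixed and $K\to\infty$.

**Theorem 5.1 (Staircase).** *For every instance and every $w$:*

(a) *$V_K(\infty,w)\to v_M(w)$.*

(b) *Let $0\le j<M$ and $\alpha<(j+1)/2$. Suppose that $W_K\le K^\alpha$, and that either $j=0$ or $W_K/K^{j/2}\to\infty$. Then*
$$V_K(W_K,w)\to v_j(w).$$

*In particular, for $\alpha>0$ with $2\alpha\notin\mathbb Z$,*
$$V_K(\lfloor K^\alpha\rfloor,w)\to v_{\min\{\lfloor2\alpha\rfloor,M\}}(w).$$

**Corollary 5.2 (Regret).** *For $\alpha>0$ with $2\alpha\notin\mathbb Z$, and $j=\min\{\lfloor2\alpha\rfloor,M\}$,*
$$R_K(\lfloor K^\alpha\rfloor)\to\max_w\,[v_j(w)-v_M(w)].$$

The next result shows that the jumps occur.

**Theorem 5.3 (All steps occur).** *In the loaded die, let $C(w)=\operatorname{diag}(w)-ww^\top$. Uniformly in $w$ and $0\le j\le M-1$,*
$$v_j(w)=\frac{1-|w|^2}2-\frac{M\beta^2}2\sum_{i\le j}\lambda_i(C(w))^2+O_M(\beta^3).$$
*For uniform $w$, the fraction of the benefit of history that is recovered is therefore*
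$$\frac{v_0-v_j}{v_0-v_M}=\frac j{M-1}+O_M(\beta).$$
*For each sufficiently small fixed $\beta>0$, the limiting regret in Corollary 5.2 jumps at every $\alpha\in\{\frac12,1,\dots,\frac{M-1}2\}$.*

**Proposition 5.4 (The last step).** *Let $r$ be the largest rank, over the vertices $\rho$ of $\mathcal R$, of $\mathbb E_\rho[(h-h_1\mathbf 1)(h-h_1\mathbf 1)^\top]$. Then $v_r=v_M$. In particular, $v_{M-1}=v_M$.*

**Remark.** Model a Bernoulli bandit by a hub state, from which each arm leads to one of two outcome states that return to the hub. Every vertex of $\mathcal R$ uses a single arm, so $r\le1$. In this scaling, $K^{1/2-\delta}$ states are asymptotically no better than none, while any $W\gg\sqrt K$ is asymptotically optimal. This holds for any number of arms and any finite prior.

## 6 Proof Sketch of the Lower Bound

This section is informal; the full proof is in Appendices B and C.

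Associate with each memory state its vector of likelihoods $L_k$. An observation spreads this vector, and the memory update merges several vectors into their mean. The space-time distribution $\mu$ of $L_k$ therefore approximately satisfies
$$\partial_t\mu=\tfrac12\nabla^2:(\Gamma^+-\Gamma^-),$$
where $\Gamma^+$ records the information observed and $\Gamma^-$ the information discarded.

A martingale argument shows that, at most scales, the coefficient of this equation is nearly constant from one scale to the next. Suppose it has $j+1$ positive eigenvalues. The projection of $\mu$ onto their span then nearly solves a heat equation, so it spreads in $j+1$ dimensions. If this happens at every scale, the memory needs about $K^{(j+1)/2}$ states.

With fewer states, most points must lie in a box where the net information has at most $j$ positive directions. On such a box, the policy gains no more than a $j$-probe would.

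## 7 Conclusion

For kernels at distance of order $K^{-1/2}$, a limit on memory acts as a limit on attention. Every $\frac12\log_2K$ bits buy one statistic, and the loss is flat between consecutive thresholds. The results are asymptotic in $K$ for a fixed instance. They do not describe the transition inside the windows $W=K^{j/2+o(1)}$, nor the worst case over instances that vary arbitrarily with $K$.

## Appendix A. Upper Bound Analysis

We show that $\limsup_KV_K(W_K,w)\le v_j(w)$ whenever $j=0$ or $W_K/K^{j/2}\to\infty$.

Fix a $j$-plan. At an arbitrarily small change in its costs, we may assume that all its partition cells have Lebesgue-null boundaries. Consider Algorithm 1 during one probe $(\rho,f)$ of duration $\tau$, in environment $m$ and from any starting state. Ignore overflow for now.

Under $P$, the empirical state-action frequencies converge in probability to $\rho$, by the ergodic theorem. The likelihood ratio of $P_m$ to $P$ over the interval has second moment at most $(1+\|h\|_\infty^2/K)^K$. By Cauchy–Schwarz, the frequencies also converge under $P_m$. Hence the stage cost of the interval tends to $\tau(c_\rho)_m$.

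The increments of $n/R$ are bounded. Given the past and $(s_k,a_k)$, their mean is
$$K^{-1/2}\sum_{s'}P(s'|s_k,a_k)\,h_mf .$$
Their conditional covariance is $\sum_{s'}P(s'|s_k,a_k)ff^\top+O(K^{-1/2})$, plus a rounding term of norm at most $R^{-2}$. The martingale central limit theorem gives
$$\frac n{R\sqrt K}\Rightarrow N\bigl(\tau\theta_m,\tau(I+E_R)\bigr),\qquad\|E_R\|\le R^{-2}.$$
Kolmogorov's inequality bounds the overflow probability by $O(R^{-2})$.

Apply this at each of the finitely many nodes. Letting $K\to\infty$ and then $R\to\infty$ shows that the losses of the policy converge to the costs of the plan. For each fixed $R$, the policy eventually fits in $W_K$ states. Taking the infimum over plans proves the claim. ∎

## Appendix B. Lower Bound Analysis

### B.1 Notation and Preliminaries

All the value functions are $2$-Lipschitz in $w$ for the $\ell_1$ norm, so we may assume that $w$ has positive entries. Constants $C$ may depend on the instance, $w$ and $\alpha$, but not on $K$ or the policy.

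Fix a $W$-state policy and run it under the **base kernel** $P$. All expectations below refer to this law. Define
$$Z_k=\prod_{i<k}\Bigl(\mathbf 1+\frac{h(s_i,a_i,s_{i+1})}{\sqrt K}\Bigr),\qquad L_k=w\circ\mathbb E[Z_k\mid s_k,z_k],$$
where the product is entrywise. Then $L_k$ takes at most $|\mathcal S|W$ values. By a change of measure,
$$\sum_mw_mV_m(\pi)=\frac1K\sum_{k<K}\mathbb E\langle L_k,c(s_k,a_k)\rangle+\mathbb E\langle L_K,g(u)\rangle .\tag{2}$$

Put
$$\Delta_k=L_k\circ h(s_k,a_k,s_{k+1})/\sqrt K,\qquad\xi_k=L_k+\Delta_k-L_{k+1}.$$
Given $(s_k,z_k)$, the triple $(a_k,s_{k+1},z_{k+1})$ is independent of the past. Hence $L_{k+1}=\mathbb E[L_k+\Delta_k\mid s_{k+1},z_{k+1}]$, and
$$\mathbb E[\Delta_k\mid s_k,z_k,a_k]=0,\qquad\mathbb E[\xi_k\mid s_{k+1},z_{k+1}]=0.\tag{3}$$

Each factor of $Z_k$ has conditional mean $\mathbf 1$ and entries $1+O(K^{-1/2})$. With Jensen's inequality, this gives $\mathbb E(L_k)_m^p\le C$ for $p\in\{-1,1,2,3\}$. Also, (3) implies
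$$\sum_k\mathbb E|\xi_k|^2=|w|^2+\sum_k\mathbb E|\Delta_k|^2-\mathbb E|L_K|^2\le C.\tag{4}$$

Write $\Sigma(L,\rho)=\operatorname{diag}(L)F_\rho\operatorname{diag}(L)$. Let $\Sigma_k$ be its value at $L=L_k$ and the point mass at $(s_k,a_k)$. Thus $\Sigma_k/K$ is the conditional covariance of $\Delta_k$.

Let $t$ be an independent uniform point of $[0,1)$. From now on $k=\lfloor Kt\rfloor$, except in sums over $k$. Set
$$\omega=(t,L_k),\qquad\omega^+=(t+1/K,L_{k+1}),$$
and let $\mu$ be the law of $\omega$. Define two positive semidefinite matrix-valued measures:
$$\Gamma^+(E)=\mathbb E[\mathbb 1_E(\omega)\Sigma_k],\qquad\Gamma^-(E)=2K\,\mathbb E\int_0^1(1-y)\,\mathbb 1_E(t,L_{k+1}+y\xi_k)\,\xi_k\xi_k^\top\,dy .$$
Put $\Gamma=\Gamma^+-\Gamma^-$. By (4) and the moment bounds, these measures have total variation at most $C$.

For positive semidefinite $H$ and $X$, let $J_j(H,X)$ be the sum of the $j$ largest eigenvalues of $H^{1/2}XH^{1/2}$.

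The following three lemmas are proved in Appendix C. The symbol $\nabla$ differentiates in $L$.

**Lemma B.1 (Test function).** *For $0\le j\le M$ and $\epsilon>0$, there is a smooth function $\phi$ on $[0,1]\times(0,\infty)^M$ that is concave and $1$-homogeneous in $L$ and satisfies:*

(i) *$\phi(0,w)\ge v_j(w)-\epsilon$ and $\phi(1,L)\le\min_u\langle L,g(u)\rangle+\epsilon\|L\|_1$.*

(ii) *Its derivatives of order at most $3$ in the variables $(t,\log L)$ are bounded by $C_\epsilon\|L\|_1$.*

(iii) *With $H=-\nabla^2\phi$, for every $\rho\in\mathcal R$,*
$$\partial_t\phi+\langle L,c_\rho\rangle\ge\tfrac12J_j\bigl(H,\Sigma(L,\rho)\bigr).$$

**Lemma B.2 (Evolution equation).** *For smooth compactly supported $\psi$,*
$$\mathbb E\psi(1,L_K)-\psi(0,w)=\int\partial_t\psi\,d\mu+\frac12\int\nabla^2\psi:d\Gamma+\mathrm{err},\tag{5}$$
*where*
$$|\mathrm{err}|\le C\bigl(K^{-1/2}\|\nabla^3\psi\|_\infty+K^{-1}\|\partial_t\psi\|_\infty+K^{-1}\|\partial_t^2\psi\|_\infty\bigr).$$
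*For $\psi=\phi$, equation (5) holds with $|\mathrm{err}|\le C_\epsilon K^{-1/2}$.*

**Lemma B.3 (Rank lemma).** *Let $0\le j<M$, $\alpha<(j+1)/2$ and $\delta>0$. For all large $K$ and every policy with $W\le K^\alpha$, there is a finite family $\mathcal Q$ of disjoint boxes of positive $\mu$-measure such that:*

(i) *Each box has diameter at most $\delta$, and $\mu(\bigcup\mathcal Q)\ge1-\delta$.*

(ii) *For each $Q\in\mathcal Q$, the matrix $\Gamma(Q)-\delta\mu(Q)I$ has at most $j$ positive eigenvalues.*

(iii) *With probability at least $1-\delta$, no box contains exactly one of $\omega$ and $\omega^+$.*

*For $j=M$, the same conclusion holds with no restriction on $W$.*

### B.2 Proof of Theorem 5.1

By Appendix A, it suffices to prove $\liminf_KV_K\ge v_j(w)$ under the hypotheses of Lemma B.3. The case $j=M$ gives part (a).

Take $\phi$ from Lemma B.1. Since $\mathbb E\|L_K\|_1=1$, equations (2) and (5) give
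$$\sum_mw_mV_m(\pi)\ge v_j(w)-2\epsilon-C_\epsilon K^{-1/2}+\mathcal I,\tag{6}$$
where
$$\mathcal I=\mathbb E\bigl[\langle L_k,c(s_k,a_k)\rangle+\partial_t\phi(\omega)\bigr]-\frac12\int H:d\Gamma .$$

Fix $0<\kappa<1$ and $\delta<\kappa/2$, and apply Lemma B.3. Keep only the boxes that meet $[0,1)\times[\kappa,1/\kappa]^M$. Let $G$ be the complement of their union. The moment bounds give $\mu(G)\le\delta+C\kappa$. We split $\mathcal I$ into contributions from $G$ and from the boxes.

**Outside the boxes.** Since $H\succeq0$, the part involving $\Gamma^-$ is nonnegative. By Lemma B.1(ii), the contribution of $G$ is at least
$$-C_\epsilon\,\mathbb E[\|L_k\|_1\mathbb 1_G(\omega)]\ge-C_\epsilon\sqrt{\delta+\kappa}.$$

**Inside a box.** Choose $(t_Q,L_Q)\in Q$ with $t_Q\in[0,1)$, and let $H_Q=H(t_Q,L_Q)$. Put $X=\Gamma(Q)-\delta\mu(Q)I$.

The matrix $X$ has at most $j$ positive eigenvalues, so the same is true of $H_Q^{1/2}XH_Q^{1/2}$. The trace of the latter is at most the sum of its positive eigenvalues. Since $X\preceq\Gamma^+(Q)$, monotonicity of eigenvalues gives
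$$H_Q:\Gamma(Q)\le J_j\bigl(H_Q,\Gamma^+(Q)\bigr)+\delta\mu(Q)\operatorname{tr}H_Q .\tag{7}$$

Let $\rho_Q$ be the law of $(s_k,a_k)$ given $\omega\in Q$. Freeze all coefficients at $(t_Q,L_Q)$ and use (7). The contribution of $Q$ is at least
$$\mu(Q)\Bigl[\partial_t\phi(t_Q,L_Q)+\langle L_Q,c_{\rho_Q}\rangle-\tfrac12J_j\bigl(H_Q,\Sigma(L_Q,\rho_Q)\bigr)\Bigr]-C_{\epsilon,\kappa}\,\delta\,\bigl(\mu(Q)+\operatorname{tr}\Gamma^-(Q)\bigr).\tag{8}$$

**Approximate stationarity.** For $\rho=\rho_Q$, the two sides of (1), multiplied by $\mu(Q)$, are
$$\Pr[\omega\in Q,\ s_k=s']\qquad\text{and}\qquad\Pr[\omega\in Q,\ s_{k+1}=s'].$$
The laws of $(\omega,s_k)$ and $(\omega^+,s_{k+1})$ differ by at most $2/K$ in $\ell_1$. By Lemma B.3(iii), the differences between the two displayed probabilities therefore sum in absolute value, over $Q$ and $s'$, to at most $2\delta+2/K$.

Hoffman's bound (1952) states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Hence
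$$\sum_Q\mu(Q)\operatorname{dist}(\rho_Q,\mathcal R)\le C(\delta+1/K).$$
The bracket in (8) is Lipschitz in $\rho_Q$, and it is nonnegative on $\mathcal R$ by Lemma B.1(iii). Summing the contributions gives
$$\mathcal I\ge-C_\epsilon\sqrt{\delta+\kappa}-C_{\epsilon,\kappa}(\delta+1/K).$$
In (6), let $K\to\infty$, then $\delta\to0$, then $\kappa\to0$, and finally $\epsilon\to0$. ∎

### B.3 Proof of Corollary 5.2

We show that
$$R_K(W)=\max_w\,[V_K(W,w)-V_K(\infty,w)].$$

For the lower bound, draw the kernels independently from $w$. The learner's expected loss in each episode is at least $V_K(W,w)$. The expected loss of the best comparator is at most $TV_K(\infty,w)$.

For the upper bound, note that a $W$-state policy is a mixture of deterministic $W$-state policies, since its random choices can be sampled in advance. Run Exp3 on this finite set. With $n$ arms and bounded losses, Exp3 has regret $O(\sqrt{nT\log n})$ (Auer et al., 2002). Its total loss is thus at most $TV_K(W,\hat w)+o(T)$, where $\hat w$ is the vector of empirical kernel frequencies. The comparator's loss is $TV_K(\infty,\hat w)$.

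The common Lipschitz bound makes the convergence in Theorem 5.1 uniform in $w$, and the corollary follows. ∎

### B.4 Proof of Proposition 5.4

Take $\phi$ from Lemma B.1 with $j=r$, and put $B=\operatorname{diag}(L)H\operatorname{diag}(L)$. Homogeneity gives $HL=0$, so $B\mathbf 1=0$.

The matrices $H^{1/2}\Sigma(L,\rho)H^{1/2}$ and $B^{1/2}F_\rho B^{1/2}$ have the same nonzero eigenvalues. Since $B^{1/2}h=B^{1/2}(h-h_1\mathbf 1)$, both have rank at most $r$ at every vertex of $\mathcal R$. At the vertices, Lemma B.1(iii) therefore holds with $J_M$ in place of $J_r$.

That inequality is linear in $\rho$, so it holds throughout $\mathcal R$. The argument of Section B.2, with this $\phi$ and the case $j=M$ of Lemma B.3, gives $v_M=\lim_KV_K(\infty,w)\ge v_r$. The reverse inequality is immediate. ∎

### B.5 Proof of Theorem 5.3

For a probe $f$, let $\bar f(s')$ be its average over the previous state. Then $\theta_m=\beta\bar f(m)$. By Jensen's inequality, $\Theta\Theta^\top\preceq M\beta^2I$, and this matrix has rank at most $j$. Conversely, let $\Pi$ be any rank-$j$ orthogonal projection whose range is orthogonal to $\mathbf 1$. Taking the coordinates of $f$ to be $\sqrt M$ times an orthonormal basis of that range, viewed as functions of $s'$, gives $\Theta\Theta^\top=M\beta^2\Pi$.

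Realize a plan's observations as increments of a Brownian motion with drift. The posterior $p_t$ of $m$ satisfies the filtering equation $dp_t=C(p_t)\Theta_t\,d\widetilde B_t$, where $\widetilde B$ is the innovation Brownian motion. Thus $\mathbb E|p_t-w|^2=O(\beta^2)$, and
$$\mathbb E|p_1|^2-|w|^2=\int_0^1\mathbb E\operatorname{tr}\bigl(C(p_t)\Theta_t\Theta_t^\top C(p_t)\bigr)dt=\int_0^1\mathbb E\operatorname{tr}\bigl(C(w)^2\Theta_t\Theta_t^\top\bigr)dt+O(\beta^3).$$
The last integral is at most $M\beta^2\sum_{i\le j}\lambda_i(C(w))^2$. A single probe along the top $j$ eigenvectors attains this bound.

The expected terminal cost is $\frac12(1-\mathbb E|p_1|^2)+\frac12\mathbb E|u-p_1|^2$. Choosing the nearest point of $\mathcal U$ makes the second term $O(\beta^4)$. This proves the expansion. For uniform $w$, the matrix $C(w)$ has $M-1$ eigenvalues equal to $1/M$, which together with Proposition 5.4 gives the stated fraction.

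The limiting regret on step $j$ is $\frac12M\beta^2D_j+O(\beta^3)$, where
$$D_j=\max_w\sum_{i>j}\lambda_i(C(w))^2 .$$
We have $D_{M-1}=0$, and uniform $w$ shows that $D_j>0$ for $j<M-1$. If $D_{j+1}>0$, then $\lambda_{j+1}>0$ at its maximizer, so $D_j>D_{j+1}$. Every jump is therefore strict for small $\beta$. ∎

## Appendix C. Proof of Lemmas

### C.1 Proof of Lemma B.1

Write $U=U_j$. As an infimum of linear functions, it is concave and $1$-homogeneous in $L$. It also satisfies $0\le U(\tau,L)\le(1+\tau)\|L\|_1$.

**Continuity.** Take a plan of duration at most $2$. Multiply all its durations by $\lambda\in[1/2,2]$, and divide its observations by $\sqrt\lambda$. An observation with law $N(\tau\theta_m,\tau I)$ now has law $N(\sqrt\lambda\,\tau\theta_m,\tau I)$. By the chain rule, the relative entropy between the two runs is $O((1-\lambda)^2)$. Pinsker's inequality shows that the costs change by $O(|1-\lambda|)$. Hence $U$ is continuous for $0<\tau\le2$.

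**Dynamic programming.** Fix a probe. Let $Y\sim N(0,\tau I)$, and define
$$(\mathcal E_\tau)_m=\exp\bigl(\langle\theta_m,Y\rangle-\tau|\theta_m|^2/2\bigr).$$
The cost vectors of plans of duration $\tau'$ form a bounded set, so they have finite nets of any accuracy. Run the probe, and then select the member of such a net that is best for the weights $L\circ\mathcal E_\tau$. As the net becomes finer, this gives
$$U(\tau+\tau',L)\le\tau\langle L,c_\rho\rangle+\mathbb E\,U(\tau',L\circ\mathcal E_\tau).\tag{9}$$

**Smoothing.** Let $\sigma$ and $\zeta$ be independent, with smooth densities compactly supported in $(0,\eta)$ and $(1-\eta,1+\eta)^M$, and with $\mathbb E\zeta=\mathbf 1$. Define
$$\phi(t,L)=\mathbb E\,U(1-t+\sigma,L\circ\zeta).$$
This function is concave and homogeneous in $L$. It is a convolution in $(t,\log L)$, which gives (ii). For small $\eta$, continuity gives the first part of (i). Plans that ignore their observations give the second part.

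Inequality (9) is preserved by the smoothing:
$$\phi(t,L)\le\tau\langle L,c_\rho\rangle+\mathbb E\,\phi(t+\tau,L\circ\mathcal E_\tau).$$
Apply Itô's formula and let $\tau\to0$. With $B=\operatorname{diag}(L)H\operatorname{diag}(L)$, we obtain
$$\partial_t\phi+\langle L,c_\rho\rangle\ge\tfrac12\operatorname{tr}(B\Theta\Theta^\top).$$

Consider the linear map $\mathsf T:\varphi\mapsto B^{1/2}\mathbb E_\rho[h\varphi]$ on the conditionally centered scalar functions, with the inner product of $\mathbb E_\rho$. Then
$$\mathsf T\mathsf T^*=B^{1/2}F_\rho B^{1/2},\qquad\operatorname{tr}(B\Theta\Theta^\top)=\sum_l|\mathsf Tf_l|^2 .$$
The maximum of the last sum over orthonormal families of at most $j$ functions is the sum of the $j$ largest eigenvalues of $\mathsf T\mathsf T^*$. This equals $J_j(H,\Sigma(L,\rho))$. We have proved (iii) for positive $\rho$, and it extends to $\mathcal R$ by continuity. ∎

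### C.2 Proof of Lemma B.2

By (3), the first-order terms vanish in the following two Taylor expansions:
$$K\,\mathbb E[\psi(t,L_k+\Delta_k)-\psi(t,L_k)]=\frac12\int\nabla^2\psi:d\Gamma^++O\bigl(K^{-1/2}\|\nabla^3\psi\|_\infty\bigr),$$
$$K\,\mathbb E[\psi(t,L_k+\Delta_k)-\psi(t,L_{k+1})]=\frac12\int\nabla^2\psi:d\Gamma^- .$$
The second is exact, since $\Gamma^-$ is defined by the integral remainder.

Let $\bar\psi_k$ be the average of $\psi$ over $t\in[k/K,(k+1)/K)$. The difference of the two left sides is
$$\sum_{k<K}\mathbb E[\bar\psi_k(L_{k+1})-\bar\psi_k(L_k)]=\mathbb E\bar\psi_{K-1}(L_K)-\bar\psi_0(w)-\sum_{k=1}^{K-1}\mathbb E(\bar\psi_k-\bar\psi_{k-1})(L_k).$$
Moreover,
$$\bar\psi_k-\bar\psi_{k-1}=\int_{k/K}^{(k+1)/K}\partial_t\psi\,dt+O\bigl(K^{-2}\|\partial_t^2\psi\|_\infty\bigr).$$
Correcting the endpoint terms costs $O(K^{-1}\|\partial_t\psi\|_\infty)$, and (5) follows.

For $\phi$, use Lemma B.1(ii) and $|(\Delta_k)_m|\le C(L_k)_m/\sqrt K$ in the same computation. All integrals are finite, because for fixed $K$ the vectors involved lie in a compact subset of $(0,\infty)^M$. ∎

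### C.3 Proof of Lemma B.3

Assume first that $j<M$. Since $2(1+\alpha)<j+3$, we can choose $\gamma\in(0,1/2)$ and $\vartheta\in(0,1)$ such that
$$\frac{1+\alpha}\gamma<q-\vartheta,\qquad\text{where }q=j+3-\vartheta .$$
We will choose a large $\Lambda$, then a small $\kappa$, then a large integer $b$, and finally let $K\to\infty$. Put $N=\lfloor\gamma\log_bK\rfloor$.

Use nested grids in $\mathbb R^{1+M}$. The cells of generation $i$ are half-open boxes with time side $b^{-2i}$ and space sides $b^{-i}$. Translate all the grids by one uniform random vector in $[0,1)^{1+M}$. Write $Q_i(\omega)$ for the generation-$i$ cell containing $\omega$.

Let $|\Gamma|$ be the variation measure of $\Gamma$ in the Frobenius norm. A cell $Q$ of generation $1\le i<N$ with $\mu(Q)>0$ is called:

- *thin* if $\lambda_{j+1}(\Gamma(Q))\le\delta\mu(Q)$;
- *wild* if $|\Gamma|(Q)>\Lambda\mu(Q)$;
- *regular* if it is neither thin nor wild.

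Let $\mathcal Q$ consist of the maximal thin cells. They satisfy (ii), and they have diameter at most $\delta$ when $b$ is large.

The maximal wild cells are disjoint, so their total $\mu$-mass is at most $C/\Lambda$. Let $\Omega$ be the set of points whose cells in generations $1,\dots,N-1$ are all regular. Then
$$1-\mu\Bigl(\bigcup\mathcal Q\Bigr)\le C/\Lambda+\mu(\Omega).\tag{10}$$
We show that $\mu(\Omega)$ is small on average over the translation.

**Step 1: A small memory forces concentration at many scales.**

Call a child $Q'$ of $Q$ *heavy* if $\mu(Q')>b^{-q}\mu(Q)$. A cell has fewer than $b^q$ heavy children.

The measure $\mu$ is carried by at most $|\mathcal S|K^{1+\alpha}$ time segments of length $1/K\le b^{-2N}$. Each meets at most two cells of generation $N$. Outside a set of mass $2|\mathcal S|/N$, we therefore have
$$\mu(Q_N(\omega))\ge\frac1{NK^{1+\alpha}}\ge b^{-(q-\vartheta)(N-1)}.$$
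The last inequality holds for large $K$, because $K<b^{(N+1)/\gamma}$.

If exactly $n$ of the cells $Q_2(\omega),\dots,Q_N(\omega)$ are heavy, then $\mu(Q_N(\omega))\le b^{-q(N-1-n)}$. Thus $n\ge\vartheta(N-1)/q$ outside the exceptional set. Define
$$p_i=\mu\{\omega:Q_i(\omega)\text{ is regular and }Q_{i+1}(\omega)\text{ is heavy}\}.$$
It follows that
$$\mu(\Omega)\le\frac q\vartheta\cdot\frac1{N-1}\sum_{i=1}^{N-1}p_i+\frac{2|\mathcal S|}N.\tag{11}$$

**Step 2: A test function detects the heavy children.**

Fix a regular cell $Q$, and put $a_Q=\Gamma(Q)/\mu(Q)$. Then $|a_Q|\le\Lambda$. Let $E$ be the span of its top $j+1$ eigenvectors, and let $\Pi_E$ be the orthogonal projection onto $E$. On $E$, we have $a_Q\succeq\delta I$. Write
$$\mathcal L_Q=\partial_t+\tfrac12a_Q:\nabla^2 .$$

Rescale $Q$ to the unit cube. Each heavy child projects into a cylinder in $\mathbb R\times E$ of length $b^{-2}$ and radius $\sqrt M/b$. Mollify the indicator of a slight enlargement of the union of these cylinders. This gives a smooth function $\varphi:\mathbb R\times E\to[0,1]$ with the following properties:

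- It equals $1$ on the projections of the heavy children.
- It vanishes for $t\ge2$.
- Its support has measure at most $Cb^{q-2-(j+1)}=Cb^{-\vartheta}$.
- Its derivatives up to order $3$ are bounded in terms of $b$ and $M$.

Let $G$ be a centered Gaussian vector in $E$ with covariance $a_Q|_E$, and set
$$\Phi(t,x)=\int_0^2\mathbb E\,\varphi(t+y,\ \Pi_Ex+\sqrt y\,G)\,dy .$$
For $t\ge0$, differentiating the integrand in $y$ gives $\mathcal L_Q\Phi=-\varphi(t,\Pi_Ex)$.

To bound $\Phi$, split the integral at $y_0\le1$. For $y\le y_0$, the integrand is at most $1$ and its gradient is at most $C(\delta y)^{-1/2}$. For $y>y_0$, the density of $\sqrt yG$ and its gradient are at most $C_\delta y_0^{-(j+2)/2}$. Taking $y_0=b^{-2\vartheta/(j+3)}$ gives
$$|\Phi|+|\nabla\Phi|\le C_\delta\bigl(\sqrt{y_0}+y_0^{-(j+2)/2}b^{-\vartheta}\bigr)\le C_\delta\,b^{-\vartheta/(j+3)}.$$

Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported inside the unit cube and equal to $1$ at distance at least $\kappa$ from its boundary. The product rule gives
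$$\mathcal L_Q(-\chi\Phi)\ge\chi\,\varphi(t,\Pi_Ex)-C_{\delta,\Lambda,\kappa}\,b^{-\vartheta/(j+3)}.\tag{12}$$

Suppose $Q$ has generation $i$, and put $r=b^{-i}$. Scale $-\chi\Phi$ back to $Q$ and multiply it by $r^2$. This preserves the size of the left side of (12). Let $\Psi_i$ be the sum of these functions over the regular cells of generation $i$. Their supports are disjoint. Hence, for a constant $B$ independent of $K$ and $i$,
$$|\Psi_i|\le Br^2,\qquad|\partial_t\Psi_i|+|\nabla^2\Psi_i|\le B,\qquad|\nabla^3\Psi_i|\le\frac Br,\qquad|\partial_t^2\Psi_i|+|\partial_t\nabla^2\Psi_i|\le\frac B{r^2}.$$
Since $r\ge K^{-\gamma}$, Lemma B.2 yields
$$\Bigl|\int\partial_t\Psi_i\,d\mu+\frac12\int\nabla^2\Psi_i:d\Gamma\Bigr|\le CB\bigl(b^{-2i}+K^{\gamma-1/2}\bigr).$$

Integrate (12) against $\mu$ and sum over the regular cells. We obtain
$$p_i\le d_i+C_{\delta,\Lambda,\kappa}\,b^{-\vartheta/(j+3)}+CB\bigl(b^{-2i}+K^{\gamma-1/2}\bigr)+X_i.\tag{13}$$
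Here $d_i$ is the mass of the points within rescaled distance $\kappa$ of the boundary of their generation-$i$ cell. Its mean over the translation is at most $2(M+1)\kappa$. The last term is
$$X_i=\sum_{Q\text{ regular, generation }i}\Bigl|\int_Q\nabla^2\Psi_i:(d\Gamma-a_Q\,d\mu)\Bigr| .$$

**Step 3: The coefficients are nearly constant at most scales.**

Let $\nu=\mu+|\Gamma|$. Its total mass $\|\nu\|$ is at most $C$. Define
$$Y_i(\omega)=\frac{\bigl(\mu(Q_i(\omega)),\ \Gamma(Q_i(\omega))\bigr)}{\nu(Q_i(\omega))}.$$
Under the normalization of $\nu$, this is a martingale with $|Y_i|\le1$. Orthogonality of its increments gives, for every $l\ge1$,
$$\sum_i\int|Y_{i+l}-Y_i|^2\,d\nu\le l\,\|\nu\|.\tag{14}$$

On a cell $Q'\subset Q$ of generation $i+l$, the Hessian $\nabla^2\Psi_i$ oscillates by at most $CBb^{-l}$. The linear map $(x,X)\mapsto X-xa_Q$ has norm at most $1+\Lambda$, and it vanishes at the value of $Y_i$ on $Q$. Therefore
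$$|\Gamma(Q')-a_Q\mu(Q')|\le(1+\Lambda)\int_{Q'}|Y_{i+l}-Y_i|\,d\nu .$$
Replace the Hessian by a constant on each such $Q'$. Then (14) and Cauchy–Schwarz give
$$\frac1{N-1}\sum_{i=1}^{N-1}X_i\le CB(1+\Lambda)\Bigl(b^{-l}+\sqrt{\frac l{N-1}}\Bigr).$$
With $l=\lceil\sqrt N\rceil$, this tends to zero as $K\to\infty$.

Combining this bound with (10), (11) and (13), the mean uncovered mass is at most
$$\frac C\Lambda+C\kappa+C_{\delta,\Lambda,\kappa}\,b^{-\vartheta/(j+3)}+o(1),$$
uniformly over policies. Choosing the parameters in the stated order makes it less than $\delta/2$.

**Step 4: One stage rarely crosses a boundary.**

By (4), $\mathbb E\|L_{k+1}-L_k\|_1\le CK^{-1/2}$. Averaged over the translation, the probability that $\omega$ and $\omega^+$ lie in different generation-$N$ cells is at most
$$b^{2N}/K+b^N\,\mathbb E\|L_{k+1}-L_k\|_1\le CK^{\gamma-1/2}.$$
If the two points share that cell, they share every coarser cell. For large $K$, some translation therefore makes the sum of this probability and the uncovered mass at most $\delta$. This proves (i) and (iii).

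For $j=M$, condition (ii) is vacuous. Take all generation-$1$ cells of positive measure and apply Step 4, which does not use the bound on $W$. ∎
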